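# When is snake locomotion kinematic? Maximum dissipation and the limits of gait replay

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaits are transferred from snakes to robots on the premise that slow, friction-dominated locomotion is kinematic, so that the sequence of body shapes fixes the motion. We determine when this premise is true. Our model is a planar body with an analytic horizontal wave, a vertical wave represented by a prescribed normal load, and a nondegenerate, rate-independent, left–right symmetric friction law. We prove that every gait has a unique motion in the limit of slow replay if and only if the law obeys the maximum dissipation principle. The standard anisotropic law for snake scales and a standard resistive force law for sand both violate this principle. Under either law, however weak the anisotropy, a serpenoid wave of amplitude π/2 with many wavelengths and a suitable load sustains any prescribed finite number of different strides, both forward and backward. Even without lifting, there are specially constructed gaits for which two bodies differing only in rotary inertia travel in opposite directions at all sufficiently low speeds. In contrast, slow replay reproduces motions with little slip under load for every law in the class.

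**Keywords:** snake robots, kinematic locomotion, anisotropic friction, resistive force theory, vanishing inertia

## 1. Introduction

Gong et al. (2016) recorded sidewinder rattlesnakes on sand, reduced their horizontal and vertical body waves to a few sinusoidal patterns, and replayed the patterns on a robot. Their method rests on a hypothesis: when friction dominates inertia, the shape trajectory determines the motion. The same hypothesis underlies geometric gait design on granular media (Hatton et al., 2013) and the numerical optimization of snake gaits (Alben, 2013). In practice, one deletes inertia from Newton's equations and solves the remaining force and torque balance for the body velocity.

This step raises two questions. Does the balance have only one solution? Does a slowly moving body follow it? For linear viscous drag, the reduction is well understood (Eldering and Jacobs, 2016). Dry friction and sand are harder, because the force depends on the direction of slip but not on its speed. For the standard snake model, Alben (2019) reports uniqueness as an empirical finding over the motions he computed.

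This paper answers both questions for planar bodies with prescribed normal loads and the friction laws defined in Section 2. The deciding property is the *maximum dissipation principle*: among the forces a contact can exert, it exerts one that dissipates the most power.

- Every gait is kinematic if and only if the law obeys this principle (Theorem 3.1). The anisotropic law of Hu et al. (2009) and the granular law of Maladen et al. (2009) violate it.
- For every law that violates it, some gait sustains arbitrarily many different strides. For the two laws just named, the horizontal wave can be a traveling serpenoid with many wavelengths (Theorem 4.1).
- If the force is not the gradient of the dissipated power, as in those two laws, suitable gaits without lifting make the body velocity follow any planar vector field approximately (Theorem 4.2). The slow motion can then depend on inertia and violate force balance (Corollary 4.3).
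- Under every law, the error of slow replay is bounded in terms of the load-weighted slip of the recorded motion (Theorem 3.2). This supports the choice of sidewinding by Gong et al.

The gaits in the negative results are built for the purpose. We do not claim that recorded animal gaits behave in this way.

## 2. Modeling a replayed gait

### 2.1. Horizontal and vertical waves

Arc length $s\in[0,1]$ is measured from the head, and time $t$ is measured in cycles. Write $e_\phi=(\cos\phi,\sin\phi)$. Let $R_\theta$ be rotation by $\theta$, and put $v^\perp=R_{\pi/2}v$.

**Definition.** A *gait* is a pair $(x,p)$ of functions of $(s,t)$ with period one in $t$.

- The horizontal wave $x(s,t)\in\mathbb R^2$ is a real-analytic family of unit-speed curves, given in a body frame. Its tangent angle is $\theta$, its curvature is $\kappa=\partial_s\theta$, and its shape velocity is $u=\partial_t x$.
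- The load $p(s,t)\ge0$ is continuous, with $\int_0^1p\,ds=1$.

The load is *balanced* if $\int px\,ds=\int x\,ds$ at all times. The gait is *flat* if $p\equiv1$.

Curvatures that are finite sums of sinusoids are included. As in Hu et al. (2009) and Zhang et al. (2021), the vertical wave enters through the load it produces. A balanced load places the center of pressure under the center of mass of a uniform body.

We will use serpenoid waves (Hirose, 1993) of amplitude $\pi/2$. Put
$$\Theta(\sigma)=\tfrac\pi2\cos2\pi\sigma,\qquad c=\int_0^1\cos\Theta\,d\sigma\approx0.472,\qquad \Gamma(\sigma)=\int_0^\sigma(e_{\Theta(\sigma')}-ce_0)\,d\sigma' .$$
The function $\Gamma$ is odd and has period one. The *serpenoid wave with $n$ wavelengths* is
$$x_n(s,t)=c(s-\tfrac12)e_0+\tfrac1n\Gamma(ns-t).\tag{1}$$
Its tangent angle is $\Theta(ns-t)$, its centroid is the origin, and its shape velocity is $(ce_0-e_\theta)/n$. It does not intersect itself.

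### 2.2. Friction laws

**Definition.** A *friction law* is a continuous, piecewise $C^1$, $2\pi$-periodic map $F:\mathbb R\to\mathbb R^2$ such that:

1. $F(\phi)\cdot e_\phi>0$ for all $\phi$;
2. $F(-\phi)$ is the reflection of $F(\phi)$ in the first axis;
3. $F$ is not constant on any interval.

Here $\phi$ is the slip angle, measured from the tangent. A point with tangent angle $\theta$ and velocity $v=re_{\theta+\phi}$, $r>0$, meets the resisting force $F_\theta(v)=R_\theta F(\phi)$ per unit load. If $v=0$, any force in $R_\theta K$ is admissible, where $K$ is the convex hull of the values of $F$.

Put $\mu_0=\min F(\phi)\cdot e_\phi$ and $\mu_1=\max|F|$. Every admissible force $f$ satisfies
$$f\cdot v\ge\mu_0|v|,\qquad |f|\le\mu_1 .\tag{2}$$

The law of Hu et al. (2009) is
$$F(\phi)=(\mu_\parallel\cos\phi,\ \mu_t\sin\phi),\tag{3}$$
where $\mu_\parallel=\mu_b$ for tailward slip and $\mu_\parallel=\mu_f$ for headward slip. The granular law of Maladen et al. (2009), in the form used by Peng et al. (2016), is
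$$F(\phi)=C_Fe_\phi+\Big(0,\ \frac{C_S\sin\phi}{\sqrt{\tan^2\gamma_0+\sin^2\phi}}\Big).\tag{4}$$
All coefficients are positive, and $0<\gamma_0<\pi/2$.

### 2.3. Slow replay

A *body* has a continuous mass density $m(s)>0$ of total mass one and a cross-sectional rotary inertia $j\ge0$. It is *uniform* if $m\equiv1$.

Let $\xi\in\mathbb R^3$ be the velocity of the body frame, expressed in that frame, with $\xi_3$ the angular velocity. The point $x$ slips with velocity
$$v=u+J_x\xi,\qquad J_x\xi=(\xi_1,\xi_2)+\xi_3x^\perp .$$
Let $W(t,\xi)$ be the set of wrenches $\int pJ_x^{\mathsf T}f\,ds$ produced by measurable admissible forces $f$. Newton's equations take the form
$$\varepsilon\big(M(t)\dot\xi+N(t,\xi)\big)=-w,\qquad w\in W(t,\xi),\tag{5}$$
where
$$M=\int mJ_x^{\mathsf T}J_x\,ds+\operatorname{diag}(0,0,j).$$
The Froude number $\varepsilon$ is inversely proportional to the square of the cycle duration. The term $N$ collects the remaining inertial terms. We use only that it is continuous and periodic in $t$.

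The map $W$ is upper semicontinuous with nonempty compact convex values, so (5) has local absolutely continuous solutions (Filippov, 1988). Our statements apply to every solution. *Force balance* is the condition $0\in W(t,\xi)$.

**Definition.** A gait is *kinematic* if there is a single pose trajectory to which all solutions starting from a given pose converge as $\varepsilon\to0$, for every body and every initial velocity. Convergence is uniform on bounded time intervals.

The *stride* in a cycle is the translation and rotation of the body frame, expressed in the frame at the start of that cycle. Integrating the pose gives
$$\text{stride}=\int_{\rm cycle}\xi\,dt+O(\sup|\xi|^2).\tag{6}$$

## 3. Kinematic friction laws

### 3.1. Force balance and dissipation

Maximum dissipation and the associated minimum-power principle are classical in planar sliding (Peshkin and Sanderson, 1989; Goyal et al., 1991). Hatton et al. (2025) develop a power-minimizing description of locomotion with asymmetric drag. Gidoni (2018) and Gidoni and Riva (2021) study uniqueness and vanishing inertia for soft crawlers with convex dissipation. The energy argument for our positive result belongs to this tradition.

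Failures of quasistatic reasoning are also known. Coulomb contacts moving along a line can tie exactly and leave an interval of balanced velocities (Wu et al., 2023). Elastically supported contacts with varying normal force can have several quasistatic solutions and can oscillate under arbitrarily slow loading (Cho and Barber, 1999). Non-associated plasticity can cause flutter (Bigoni, 2019). The failures below need no elasticity and no feedback from velocity to load. To our knowledge, the classification and the constructions of Section 4 are new.

### 3.2. Mathematical preliminaries

**Definition.** A law is *associated*, or obeys the maximum dissipation principle, if $F(\phi)\cdot e_\phi\ge F(\phi')\cdot e_\phi$ for all $\phi,\phi'$.

Call $\phi$ *regular* if $F$ is $C^1$ near $\phi$. At regular angles write
$$F'(\phi)=\alpha(\phi)e_\phi+\beta(\phi)e_\phi^\perp .$$
Then $\alpha$ is odd and $\beta$ is even. Integration by parts gives $\int\beta=\int F\cdot e_\phi>0$, so $\beta$ is positive somewhere. The force is the gradient of the power $F_\theta(v)\cdot v$ exactly when $\alpha\equiv0$.

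The derivative of $F(\phi)\cdot e_{\phi_0}$ with respect to $\phi$ is $\alpha\cos(\phi-\phi_0)-\beta\sin(\phi-\phi_0)$. Requiring a maximum at $\phi=\phi_0$ for every $\phi_0$ shows that
$$F\text{ is associated}\iff \alpha=0\text{ and }\beta\ge0\text{ at all regular angles}.\tag{7}$$

For regular $\phi$, $e=e_{\theta+\phi}$ and $r>0$, we have the expansion
$$F_\theta(re+ze^\perp)=F_\theta(e)+\frac zr\big(\alpha(\phi) e+\beta(\phi) e^\perp\big)+o(z/r).\tag{8}$$

**Definition.** A law *has principal axes* if, at $\phi=\pi/2$ and $\phi=\pi$, the force is parallel to $e_\phi$ and both one-sided derivatives of $F$ are positive multiples of $e_\phi^\perp$.

Laws (3) and (4) have principal axes. For them, respectively,
$$\alpha=(\mu_t-\mu_\parallel)\sin\phi\cos\phi,\qquad \alpha=\frac{C_S\tan^2\gamma_0\,\sin\phi\cos\phi}{(\tan^2\gamma_0+\sin^2\phi)^{3/2}} .$$
Thus (3) is associated only when $\mu_f=\mu_b=\mu_t$, and (4) is never associated. Anisotropy itself is not the obstacle: the gradient of any elliptical norm is an associated law.

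### 3.3. The classification

**Theorem 3.1.** *For a friction law $F$, the following are equivalent.*

*(a) $F$ is associated.*

*(b) Every gait is kinematic.*

*(c) Every flat gait whose tangent angle is a trigonometric polynomial in $(s,t)$ is kinematic.*

*If $F$ has principal axes, these are also equivalent to:*

*(d) Every serpenoid wave (1), with every balanced load, is kinematic.*

*When (a) holds, the limiting velocity minimizes the dissipated power. The minimizer is unique at all but finitely many times per cycle. On bounded time intervals, the limiting motion depends continuously on $(x,p)\in C^1\times C^0$.*

Appendix A proves the positive statements. The converses follow from Theorem 4.1.

Moving a gait from sand to a hard floor also changes the law. The next estimate covers that situation.

**Theorem 3.2.** *Fix any friction law, gait, body and initial velocity. Let $\eta(t)$ be a $C^1$ reference body velocity, with slip $v^\eta=u+J_x\eta$. Then the solutions of (5) satisfy*
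$$\limsup_{\varepsilon\to0}\int_0^T\!\!\int_0^1p\,|J_x(\xi-\eta)|\,ds\,dt\le\Big(1+\frac{\mu_1}{\mu_0}\Big)\int_0^T\!\!\int_0^1p\,|v^\eta|\,ds\,dt .$$
*The inner integral on the left is at least $c_0|\xi-\eta|$, where $c_0>0$ depends only on the gait.*

Take $\eta$ to be the recorded motion of the animal. Gong et al. lift each point in proportion to its recorded speed, which shifts load toward the points where $|v^\eta|$ is small. Their rule therefore targets the quantity that bounds the replay error.

### 3.4. Four contacts: An example

Take law (3) with $\mu_f=\mu_b=1$ and $\mu_t=2$. Consider two contacts with tangent angle $-\pi/4$ and shape velocities $\pm(1,\tfrac14)$, together with their mirror images in the first axis. Give all four the same load.

If the body translates along that axis at speed $V$, the lateral force and torque cancel. The axial force is proportional to $f(1+V)-f(1-V)$, where
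$$f(a)=\frac{3a+1/4}{\sqrt{a^2+1/16}} .$$
It vanishes at $V=0$ and at $V=\pm\sqrt{13/48}\approx\pm0.52$. The cause is that $f$ decreases for $a>3/4$. A contact that slides faster along the axis meets less axial resistance, because its slip angle changes.

## 4. Gaits that are not kinematic

All gaits constructed in this section are balanced and free of self-intersections.

### 4.1. One gait with many strides

**Theorem 4.1.** *Let $F$ be a law that is not associated, and let $k\ge2$. There are $V_1<\dots<V_k$ in $(0,1)$ and $\omega>0$ with the following property.*

*For every $\delta>0$ there are a gait, a scale $h>0$, and nonempty open sets $O_1,\dots,O_k$ of initial velocities. For the uniform body with $j=0$ and all sufficiently small $\varepsilon$, every solution starting in $O_i$ has, in every cycle, a stride within $\delta h$ of*
$$h\,(V_i-c,\ 0,\ \omega).$$

1. *The gait can be taken flat, with a trigonometric polynomial as tangent angle.*
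2. *If $F$ has principal axes, the gait can instead be the serpenoid wave $x_n$ with a suitable balanced load, for any sufficiently large $n$. In this case $h=1/n$.*
3. *If $\alpha\ne0$ at all regular angles of $(0,\pi/2)$, or at all regular angles of $(\pi/2,\pi)$, then the $V_i$ can be prescribed arbitrarily in $(0,1)$.*

All three parts apply to (4) and to every anisotropic case of (3). One wavelength of $x_n$ has axial length $c/n$. A single serpenoid gait can therefore advance almost a wavelength per cycle headfirst, or a full wavelength tailfirst, depending on how it is started. This difference does not shrink as the anisotropy tends to zero.

The load used resembles that of the turn-in-place gait (Tesch et al., 2009), in which the two halves of the body sidewind in opposite directions.

### 4.2. Inertia that survives the slow limit

One might still expect a slow body to follow *some* solution of force balance. This also fails. Put $I=c^2/12$.

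**Theorem 4.2.** *Suppose $\alpha$ is not identically zero. There is $\gamma\ne0$ with the following property. Let $Y$ be a continuous vector field on a closed disc $\Delta\subset\mathbb R^2$, and let $\delta>0$. Then there are a flat gait with trigonometric polynomial tangent angle, numbers $h,\delta'\in(0,\delta)$, and $\lambda>0$ for which the statements below hold. Write*
$$\zeta=\xi/h,\qquad y=(\zeta_2-\gamma\zeta_1,\ \zeta_3),\qquad \tau=\frac{\lambda t}{\varepsilon h},\qquad B=\{\zeta:\ y\in\Delta,\ |\zeta_1|\le\delta'\}.$$

1. *Take a uniform body with rotary inertia $j$, and put $\rho=I/(I+j)$. For sufficiently small $\varepsilon$, a solution starting with $\zeta\in B$ stays in $B$ as long as $y\in\Delta$. During that time,*
$$\Big|\frac{dy}{d\tau}-\big(Y_1(y),\ \rho Y_2(y)\big)\Big|\le\delta\quad\text{almost everywhere.}$$
2. *Force balance can hold at a point $\zeta\in B$ only if $|Y(y)|\le\delta$.*

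In particular, the body velocity can oscillate on a time scale much shorter than a cycle. The stride is then set by the mean of that oscillation.

**Corollary 4.3.** *Suppose $\alpha$ is not identically zero. Let $j>0$ and $\delta>0$, and put $b_*=1-\sqrt3/2$. There are a flat gait, a scale $h>0$, and a nonempty open set of initial velocities with the following property. From these initial velocities, for all sufficiently small $\varepsilon$ and in every cycle:*

- *the uniform body with rotary inertia $j$ has stride within $\delta h$ of $h(0,b_*,0)$;*
- *the uniform body with no rotary inertia has stride within $\delta h$ of $h(0,-b_*,0)$.*

*Every limit of the second body's motions as $\varepsilon\to0$ violates force balance at almost every time.*

## 5. Conclusions and future work

Within this model, a small Froude number does not by itself make locomotion kinematic. It does so for all gaits exactly when the friction law is associated. For other laws, a solution of force balance need not be unique and need not be followed. Fitting friction data with an associated law removes these possibilities from the model. For a substrate that is truly non-associated, Theorem 3.2 gives a guarantee for gaits with little slip.

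Our constructions use many wavelengths, together with tuned loads or many harmonics. The flat gaits also have small amplitude, and we give no estimate of how common such gaits are. It remains open whether similar failures occur with the few wavelengths and harmonics of biological sidewinding. Another open problem is to extend the classification to loads that respond to the motion.

## Appendix A: Convergence of slow replay

### Energy estimate

A nonzero rigid velocity field vanishes at no more than one point of the plane. Hence $\int p|J_x\xi|\,ds>0$ for $\xi\ne0$, and compactness gives
$$\int p|J_x\xi|\,ds\ge c_0|\xi|$$
uniformly in $t$. By (2), every $w\in W(t,\xi)$ satisfies
$$(\xi-\eta)\cdot w=\int pf\cdot(v-v^\eta)\,ds\ge\int p\,(\mu_0|v|-\mu_1|v^\eta|)\,ds .\tag{9}$$

**Lemma A.1.** *Fix a law, gait, body and initial velocity. For small $\varepsilon$, all solutions extend to $t\ge0$ and are bounded uniformly in $\varepsilon$. For every $\eta\in C^1[0,T]$,*
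$$\int_0^T(\xi-\eta)\cdot w\,dt=O(\varepsilon).$$

*Proof.* Let $E=\frac12(\xi-\eta)\cdot M(\xi-\eta)$. By (5), as long as $\xi$ stays in a bounded set,
$$\varepsilon\dot E=-(\xi-\eta)\cdot w+O(\varepsilon).\tag{10}$$
First take $\eta=0$. Then (9) gives $\xi\cdot w\ge\mu_0c_0|\xi|-(\mu_0+\mu_1)\max|u|$. Choose $E_0$ above the initial energy and so large that $\xi\cdot w\ge1$ whenever $E\ge E_0$.

For small $\varepsilon$, the energy decreases throughout the shell $E_0\le E\le E_0+1$, so solutions cannot cross it. This proves boundedness and global existence. Integrating (10) proves the last claim. ∎

*Proof of Theorem 3.2.* By (9) and Lemma A.1,
$$\limsup_{\varepsilon\to0}\iint p|v|\le\frac{\mu_1}{\mu_0}\iint p|v^\eta| .$$
Now use $|J_x(\xi-\eta)|\le|v|+|v^\eta|$. ∎

### Associated laws

Suppose $F$ is associated. Put
$$D_\theta(v)=\max_{f\in R_\theta K}f\cdot v,\qquad \Phi(t,\xi)=\int pD_\theta(u+J_x\xi)\,ds .$$
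An admissible force $f$ at $v$ satisfies $f\cdot v=D_\theta(v)$, so it is a subgradient of $D_\theta$ at $v$. Thus $\Phi$ is the dissipated power, and
$$(\xi-\eta)\cdot w\ge\Phi(t,\xi)-\Phi(t,\eta).\tag{11}$$
The function $\Phi$ is continuous. It is convex, Lipschitz and coercive in $\xi$, uniformly in $t$.

**Lemma A.2.** *The minimizer of $\Phi(t,\cdot)$ is unique at all but finitely many times per cycle.*

*Proof.* Suppose $\xi^0\ne\xi^1$ are minimizers at time $t$, with slip fields $v_0,v_1$. Their midpoint is also a minimizer, so
$$D_\theta(v_0+v_1)=D_\theta(v_0)+D_\theta(v_1)\quad\text{wherever }p>0 .$$
If $v_0$ and $v_1$ were linearly independent at such a point, $D_\theta$ would be linear on the cone between them. Then $F$ would be constant on an interval, which is excluded.

Put $r=v_1-v_0=J_x(\xi^1-\xi^0)$. On some interval of the body we therefore have $r\ne0$ and $v_0=a(s)r$, with $a$ analytic. Both $\partial_sv_0$ and $\partial_sr$ are perpendicular to $e_\theta$, so $a'(s)\,r\cdot e_\theta=0$. By analyticity, one factor vanishes on the whole interval.

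If $a'\equiv0$, then $u$ is a rigid velocity field on the interval, and hence on the whole body. In that case $\Phi(t,\cdot)$ vanishes at exactly one point, a contradiction.

So $r\cdot e_\theta\equiv0$. Differentiation gives $\kappa\,r\cdot e_\theta^\perp=0$, and hence $\kappa(\cdot,t)\equiv0$. If this happened infinitely often in a cycle, analyticity would make the body straight at all times. Then $u$ would always be rigid, and the minimizer would always be unique. ∎

*Proof of the positive statements in Theorem 3.1.* The minimizer $\xi^*(t)$ is bounded, and it is continuous away from the exceptional times. Approximate it in $L^1[0,T]$ by smooth functions $\eta$. Lemma A.1 and (11) then give
$$\int_0^T\big(\Phi(t,\xi)-\Phi(t,\xi^*)\big)\,dt\to0\quad\text{as }\varepsilon\to0 .$$
The integrand is nonnegative. Every sequence $\varepsilon\to0$ therefore has a subsequence along which it tends to zero almost everywhere. By boundedness and uniqueness, $\xi\to\xi^*$ almost everywhere along that subsequence.

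It follows that $\xi\to\xi^*$ in $L^1$, so the poses converge uniformly. The function $\Phi$ depends on neither the body nor the initial velocity. This proves (b), which implies (c) and (d).

If a sequence of gaits converges in $C^1\times C^0$, their functions $\Phi$ converge locally uniformly and are eventually uniformly coercive. Their minimizers thus converge boundedly and almost everywhere, and their limiting motions converge uniformly on $[0,T]$. ∎

## Appendix B: From contacts to periodic gaits

As $n\to\infty$, the curve $x_n$ approaches a segment of length $c$, and every tangent angle in $[-\pi/2,\pi/2]$ occurs near every point of that segment. We design force fields on the segment and then approximate them by gaits.

A *contact* is a triple $(\ell,\theta,a)$ with $|\ell|<c/2$, $|\theta|\le\pi/2$ and $a\in\mathbb R^2$. Its wrench is
$$G(\zeta)=J_\ell^{\mathsf T}F_\theta(J_\ell\zeta+a),\qquad J_\ell\zeta=(\zeta_1,\ \zeta_2+\ell\zeta_3).$$
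Fix a compact set $B\subset\mathbb R^3$, and allow only contacts whose slip $J_\ell\zeta+a$ does not vanish on $B$.

- A *contact field* is a constant vector plus a finite nonnegative combination of contact wrenches.
- A *serpenoid pair* is the average of the wrenches of $(\ell,\theta,ce_0-e_\theta)$ and $(-\ell,-\theta,ce_0-e_{-\theta})$.

Let $M_0=\operatorname{diag}(1,1,I+j)$. A gait *realizes* a continuous field $H$ on $B$ to accuracy $\delta$ if, for uniform bodies and some $h\in(0,\delta)$ and $\lambda>0$,
$$|M(t)-M_0|\le\delta,\qquad |w/\lambda-H(\zeta)|\le\delta\quad\text{for all }t,\ \zeta\in B,\ w\in W(t,h\zeta).$$
The difference $M-M_0$ does not depend on $j$. With $\zeta=\xi/h$ and $\tau=\lambda t/(\varepsilon h)$, equation (5) becomes $M\,d\zeta/d\tau=-(w+\varepsilon N)/\lambda$. For small $\delta$, and then small $\varepsilon$, it follows that
$$\frac{d\zeta}{d\tau}=-M_0^{-1}H(\zeta)+O(\delta)\quad\text{while }\zeta\in B.\tag{12}$$
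The implied constant depends only on $\max_B|H|$.

### Realization by lifting

**Lemma B.1.** *A finite positive combination of serpenoid pairs is realized to any given accuracy by $x_n$ with a balanced load and $h=1/n$, for all sufficiently large $n$.*

*Proof.* Using $\lambda$, normalize the total weight of the contacts to one. Associate the contact $(\ell_i,\theta_i,a_i)$ with the arc length $s_i=\frac12+\ell_i/c$.

Choose a continuous $P(s,\theta)\ge0$ with $P(1-s,-\theta)=P(s,\theta)$, formed from narrow bumps at the points $(s_i,\theta_i)$. Scale each bump so that its mass under $P(s,\Theta(\sigma))\,ds\,d\sigma$ on $[0,1]^2$ is the weight of its contact. Start with the load $p^0=P(s,\Theta(ns-t))$.

For continuous $f$ with period one in its second argument,
$$\int_0^1f(s,ns-t)\,ds\to\iint f(s,\sigma)\,ds\,d\sigma\tag{13}$$
uniformly in $t$, and uniformly over compact families of such $f$. At $\xi=\zeta/n$, the slip satisfies
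$$nv=J_{c(s-1/2)}\zeta+ce_0-e_\theta+O(1/n).$$
This is bounded away from zero on the support of the load. Since friction does not depend on speed, narrow bumps and large $n$ give the required wrench. Also $M\to M_0$.

It remains to normalize and balance the load. Let $X=(1,x^{(1)},nx^{(2)})$, where $x^{(1)},x^{(2)}$ are the coordinates of $x_n$. Put $A_n(t)=\int p^0XX^{\mathsf T}ds$.

By (13), $A_n$ converges uniformly to the Gram matrix of $1$, $c(s-\frac12)$ and $\Gamma_2(\sigma)$. This matrix is positive definite, because the three functions are independent on every open set. Its first column is $(1,0,0)^{\mathsf T}$, by the symmetry of $P$ and because $\Gamma$ is odd while $\Theta$ is even.

Multiply $p^0$ by $X\cdot A_n^{-1}(1,0,0)^{\mathsf T}$, which tends uniformly to one. The resulting load is nonnegative for large $n$ and satisfies $\int pX\,ds=(1,0,0)$ exactly. ∎

### Realization without lifting

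**Lemma B.2.** *Every uniform limit of contact fields on $B$ is realized to any accuracy by a flat gait. The tangent angle can be taken to be a trigonometric polynomial, and the body free of self-intersections.*

*Proof.* It suffices to treat $H=H_0+\sum_ic_iG_i$ with $H_0$ constant. Let $x^0=x_n(\cdot,0)$, with tangent angle $\theta^0$.

*Step 1: a steady velocity pattern.* Choose distinct interior points $s_i$ with $\theta^0(s_i)=\theta_i$ and $x^0(s_i)=(\ell_i,0)+O(1/n)$. Fix $n$ so large that these changes of position alter $H$ and $M_0$ by less than $\delta/4$.

For small $\lambda$, take disjoint intervals of length $\lambda c_i$ around the $s_i$, and put $a(s)=a_i$ on them. Their total wrench is within $\lambda\delta/2$ of $\lambda(H-H_0)$.

Let $Q$ be the rest of the body. The force density
$$f(s)=\lambda J_{x^0(s)}\Big(\int_QJ_{x^0}^{\mathsf T}J_{x^0}\,ds\Big)^{-1}H_0$$
has wrench $\lambda H_0$ on $Q$, and $|f|\le\mu_0$ for small $\lambda$. The support function of $K$ is at least $\mu_0$ on unit vectors, so $K$ contains the disc of radius $\mu_0$. Hence $f(s)$ is a finite convex combination of forces $F_{\theta^0(s)}(e)$ with $|e|=1$.

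Cut $Q$ into short pieces. Subdivide each piece in the proportions of such a combination at one of its points, and put $a=re$ on the corresponding parts. With short pieces and large $r$, the wrench of $Q$ is as close to $\lambda H_0$ as we like, uniformly on $B$.

We obtain a step function $a$ for which the slip is bounded away from zero and
$$\Big|\int_0^1J_{x^0}^{\mathsf T}F_{\theta^0}(J_{x^0}\zeta+a)\,ds-\lambda H(\zeta)\Big|\le\tfrac34\lambda\delta\quad\text{on }B.\tag{14}$$

*Step 2: inextensibility.* Let $\delta_1>0$. Partition the body into $k$ blocks of length at most $\delta_1$, with $a$ constant on each.

The angle $\theta^0$ is not constant on any interval. So $\int\Omega\,e_{\theta^0}^\perp\,ds$ takes every value in $\mathbb R^2$ as $\Omega$ ranges over the smooth functions supported in a given interval. Using two short intervals near the ends of block $i$, choose a smooth $\Omega_i$ such that
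$$U_i(s)=\int_0^s\Omega_i\,e_{\theta^0}^\perp\,ds'$$
vanishes outside the block and equals $a$ on all but a fraction $\delta_1$ of it.

*Step 3: periodicity.* Choose smooth functions $\chi_i(t)$ of period one and mean zero, with $\chi_i=1$ outside $((i-1)/k,i/k)$ modulo one. Thus the blocks make their return strokes one at a time.

Put $\Omega=\sum_i\chi_i\Omega_i$ and $u^0=\int_0^s\Omega\,e_{\theta^0}^\perp\,ds'$. At each time, $u^0=a$ outside a set of length at most $2\delta_1$.

The function $\Omega$ is smooth and periodic in both variables. Replace it by a partial Fourier sum that changes $u^0$ by at most $\delta_1$. Its time average is still zero, so $\vartheta=\int_0^t\Omega\,dt'$ is a trigonometric polynomial. Define
$$\theta=\theta^0+h\vartheta,\qquad x(s,t)=x^0(0)+\int_0^se_\theta\,ds' .$$
As $h\to0$, we have $x\to x^0$, $\theta\to\theta^0$ and $u/h\to u^0$ uniformly. In particular, the curves are embedded for small $h$.

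Outside the exceptional set, the force at $\xi=h\zeta$ is uniformly close to the force in (14). The exceptional set contributes $O(\delta_1)$, because all forces are bounded by $\mu_1$ however fast the return strokes are. Taking $\delta_1$ and then $h$ small completes the proof. ∎

## Appendix C: Coexisting strides

*Proof of Theorem 4.1.* Use the coordinates $V=\zeta_1+c$ and $q=(\zeta_2,\zeta_3-\omega)$. Let $P_{\theta,b}$ be the serpenoid pair with angle $\theta$ and position $\ell=(b+\sin\theta)/\omega$. Its two slip velocities are
$$\big(V-\cos\theta,\ \ q_1\pm(b+\ell q_2)\big).$$
By mirror symmetry, its axial force on the line $q=0$ is
$$g_{\theta,b}(V)=e_0\cdot F_\theta(V-\cos\theta,\,b).$$

*Step 1: a pair with decreasing resistance.* Write $(V-\cos\theta,b)=re_\psi$, and suppose $\phi=\psi-\theta$ is regular. By (8),
$$g_{\theta,b}'(V)=\frac{\sin\psi\,\big(\beta(\phi)\sin\psi-\alpha(\phi)\cos\psi\big)}r .\tag{15}$$
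By (7), some regular $\phi$ has $\alpha\ne0$ or $\beta<0$. For this $\phi$, the numerator is negative on a nonempty open set of angles $\psi$ modulo $\pi$. Choose $\theta\in(-\pi/2,\pi/2)\setminus\{0\}$ with $\psi=\theta+\phi$ in that set.

For small $r$, the point $V=\cos\theta+r\cos\psi$ lies in $(0,1)$. With $b=r\sin\psi\ne0$, the function $g_0=g_{\theta,b}$ is strictly decreasing on a compact interval $L\subset(0,1)$ around that point.

Under the hypothesis of part 3, any compact interval $L\subset(0,1)$ can be used. For the first quadrant, take $\theta$ near $-\pi/2$ with $\cos\theta<\min L$ and $-\theta$ regular. For the second, take $\theta>0$ near zero with $\cos\theta>\max L$ and $\pi-\theta$ regular. As $b\to0$, the slip angle tends uniformly on $L$ to that regular angle, where $\alpha\ne0$. The term containing $\alpha$ then dominates (15), and the appropriate sign of a small $b$ makes $g_0'<0$ on $L$.

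Choose the $V_i$ in the interior of $L$. Fix $\omega>2(2+|b|)/c$, which ensures $|\ell|<c/2$ for every pair used below.

*Step 2: many sign changes.* Choose disjoint intervals $[V_i^-,V_i^+]$ in the interior of $L$, centered at $V_i$ and of length less than $\delta/4$. Choose points $m_0,\dots,m_k\in L$ with $m_{i-1}<V_i^-<V_i^+<m_i$.

Let $\theta_i=\arccos V_i$. As $b'\to0$, the function $g_{\theta_i,b'}$ tends to a negative constant for $V<V_i$ and to a positive constant for $V>V_i$.

The numbers $-g_0(m_i)$ increase with $i$. Hence a constant plus a positive combination of the $g_{\theta_i,b'}$ tends, away from the $V_i$, to the staircase that jumps at the $V_i$ and equals $-g_0(m_i)$ at $m_i$. Add $g_0$ and fix a small $b'\in(0,1)$. The sum $g$ satisfies
$$g(V_i^-)<0<g(V_i^+)\qquad(1\le i\le k).\tag{16}$$
Let $E$ be the corresponding combination of pairs and a constant axial force. It is continuous near $\{V\in L,\ q=0\}$, and $E_1=g$ on that segment.

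*Step 3: a guiding field.* We need a field $Z$ such that, uniformly for $V\in L$ and small $q$,
$$Z_1=o(|q|),\qquad q\cdot(Z_2,Z_3)\ge c_1|q|^2\tag{17}$$
for some $c_1>0$.

Suppose first that $F$ has principal axes. The contacts of $P_{\pi/2,0}$ have slips $(V,\ q_1\pm q_2/\omega)$, and those of $P_{0,0}$ have slip $(V-1,\ q_1)$. By the one-sided form of (8), a lateral slip $z$ changes the axial force of each contact by $o(z)$. It also produces a lateral force with the sign of $z$ and size comparable to $|z|$. Therefore
$$Z=\frac{P_{\pi/2,0}}{|F(\pi/2)|}+\frac{P_{0,0}}{|F(\pi)|}$$
satisfies (17). On $q=0$ its two terms equal $(1,0,0)$ and $(-1,0,0)$. A nonnegative multiple of one of them can therefore replace the constant in $E$. Both $Z$ and $E$ are then positive combinations of serpenoid pairs.

For a general law, take a regular $\phi\in(0,\pi)$ with $\beta(\phi)>0$. Choose $\sigma=\pm1$ and $|\theta|\le\pi/2$ with $e_{\theta+\phi}=\sigma e_0$. By (8), the two contacts $(\ell,\pm\theta,\sigma re_0)$ have total wrench
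$$\text{const}+\frac{2\beta}rJ_\ell^{\mathsf T}(0,\ \zeta_2+\ell\zeta_3)+o(1/r).$$
The terms containing $\alpha$ cancel because $\alpha$ is odd. Use two positions $\pm\ell\ne0$, rescale, subtract constants, and let $r\to\infty$. This shows that $Z=(0,q_1,\ell^2q_2)$ is a uniform limit of contact fields on bounded sets. It satisfies (17).

*Step 4: trapping.* Put $H=Z+\nu E$ and
$$C_i=\{V_i^-\le V\le V_i^+,\ \ q_1^2+Iq_2^2\le\Lambda^2\nu^2\}.$$
Let $C$ bound $|E|$ near the segment, and fix $\Lambda>C/c_1$. On the curved boundary of $C_i$ we have $|q|\ge\Lambda\nu$. For small $\nu$, the flow of $-M_0^{-1}H$ there satisfies
$$\frac12\frac d{d\tau}(q_1^2+Iq_2^2)\le-c_1|q|^2+\nu C|q|<0 .$$
On the flat ends, $dV/d\tau=-\nu g(V_i^\pm)+o(\nu)$, which points inward by (16).

Fix $\nu$ so small that these inequalities are strict and $C_i$ lies within $\delta/2$ of $\zeta=(V_i-c,0,\omega)$. Realize $H$ on a compact neighborhood of the $C_i$, using Lemma B.2 for part 1 and Lemma B.1 for part 2.

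With sufficient accuracy, the strict inequalities persist near the boundary under the error in (12). No solution can therefore leave $hC_i$. Take $O_i$ to be the interior of $hC_i$. Since $h$ can be made arbitrarily small, (6) gives the stated strides. ∎

*Completion of Theorem 3.1.* If (a) fails, apply Theorem 4.1 with $k=2$ and $\delta<(V_2-V_1)/3$. The two strides stay a fixed distance apart as $\varepsilon\to0$, so the gait is not kinematic. Hence (b) and (c) fail, and (d) fails when $F$ has principal axes. ∎

## Appendix D: Arbitrary planar dynamics

We make a plane of velocities strongly attracting and then prescribe the dynamics on it. This general plan is familiar from Smale's (1976) construction for competing species. Here the extra freedom comes from $\alpha$: the force that attracts the velocity to the plane acts obliquely to it.

*Proof of Theorem 4.2.* Fix a regular $\phi\in(0,\pi)$ and a sign $\sigma$. Put
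$$f=(\beta(\phi),\,-\sigma\alpha(\phi)),\qquad U=\zeta_2+\ell\zeta_3 .$$
Consider the contact $(\ell,\ \sigma(\pi/2-\phi),\ (z,\sigma r))$, with $r$ larger than $\max|U|$ on the compact set in question. By (8) and mirror symmetry, its wrench is
$$\text{const}+\frac{\zeta_1+z}{r+\sigma U}\,J_\ell^{\mathsf T}f+o\Big(\frac{\zeta_1+z}{r+\sigma U}\Big).\tag{18}$$

Adding the two vectors $f$ for an angle with $\beta>0$ gives a positive multiple of $(1,0)$. By hypothesis, some $f$ has a nonzero second component. So the vectors $f$ span $\mathbb R^2$, and some positive combination of them equals $(1,\gamma)$ with $\gamma\ne0$.

*Step 1: the attracting field.* In (18), take $\ell=z=0$, subtract the constant, multiply by $r$, and let $r\to\infty$. Taking the positive combination just found shows that
$$\zeta\mapsto\zeta_1(1,\gamma,0)\tag{19}$$
is a uniform limit of contact fields on every compact set.

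*Step 2: fields on the plane.* Let $\mathcal C$ be the uniform closure of the contact fields on the disc $\{\zeta_1=0,\ y\in\Delta\}$. It is a closed convex cone.

In (18), subtract the constant, divide by $|z|$, and let $z\to0$ from either side. This shows that $\mathcal C$ contains both signs of $J_\ell^{\mathsf T}f/(r+\sigma U)$ for all large $r$. It therefore contains the closed linear span of these fields.

Expanding in powers of $1/r$ and extracting the coefficients one at a time puts $U^mJ_\ell^{\mathsf T}f$ in that span for every $m\ge0$. Since the vectors $f$ span $\mathbb R^2$, the span contains
$$(U^m,0,0)\qquad\text{and}\qquad(0,U^m,\ell U^m)=\Big(0,\ \frac{\nabla_yU^{m+1}}{m+1}\Big).$$
On the disc, $U=y_1+\ell y_2$. For $m+1$ distinct values of $\ell$, the powers $U^m$ span the homogeneous polynomials of degree $m$. Hence $\mathcal C$ contains $(P,\partial_1Q,\partial_2Q)$ for all polynomials $P(y)$ and $Q(y)$.

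*Step 3: matching $Y$.* For a wrench $H$, define
$$\mathcal L(H)=(\gamma H_1-H_2,\ -H_3/I).$$
Along the flow of $-M_0^{-1}H$, we have $dy/d\tau=(\mathcal L_1(H),\,\rho\mathcal L_2(H))$. The map $\mathcal L$ annihilates the field (19).

Approximate $Y$ by a polynomial field $\tilde Y$. Choose $Q$ with $\partial_2Q=-I\tilde Y_2$, and put $P=(\partial_1Q+\tilde Y_1)/\gamma$. Then $\mathcal L(P,\partial_1Q,\partial_2Q)=\tilde Y$.

By Step 2, there is a contact field $E$ with $|\mathcal L(E)-Y|\le\delta/4$ on the disc. For small $\delta'\in(0,\delta)$, its contacts still slide, and the error is at most $\delta/2$, on
$$B'=\{y\in\Delta,\ |\zeta_1|\le2\delta'\}.$$

Put $H=E+\Lambda\zeta_1(1,\gamma,0)$, with $\Lambda\delta'>1+\max_{B'}|E|$. Realize $H$ on $B'$ by Lemma B.2. With sufficient accuracy, (12) shows that $|\zeta_1|$ decreases whenever $\delta'\le|\zeta_1|\le2\delta'$ and $y\in\Delta$. Since $\mathcal L(H)=\mathcal L(E)$, it also gives the inequality in part 1.

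Finally, $0\in W(t,h\zeta)$ forces $|H(\zeta)|$ to be at most the accuracy of the realization. For sufficient accuracy this gives $|Y(y)|\le\delta$, which is part 2. ∎

*Proof of Corollary 4.3.* Define
$$X(z)=(1-|z|^2)z+(2+z_1)z^\perp,\qquad S=\begin{pmatrix}1&-k\\0&1\end{pmatrix},\qquad y_*=(b_*,0).$$
Put $y=y_*+Sz$ and $Y(y)=SX(z)$. The only zero of $Y$ is $y_*$, and
$$DY(y_*)=\begin{pmatrix}1-2k&-2(1+k^2)\\2&1+2k\end{pmatrix}.$$

*The body with rotary inertia $j$.* Here $\rho<1$. The linearization of $(Y_1,\rho Y_2)$ at $y_*$ has determinant $5\rho$ and trace $1+\rho-2k(1-\rho)$. Fix $k$ so large that the trace is negative.

A quadratic Lyapunov function gives an ellipse around $y_*$ on whose boundary this field points strictly inward. Take the ellipse inside $\{|z|<1/2\}$ and within $\delta/4$ of $y_*$. Let $O$ be an open disc inside it whose closure excludes $y_*$.

Choose $\Delta$ to contain $\{|z|\le2\}$ in its interior, and apply Theorem 4.2 with a small accuracy $\delta_1$. The initial velocities are those with $y\in O$ and $|\zeta_1|<\delta'$. For small $\delta_1$, the variable $y$ never leaves the ellipse. Since $h,\delta'<\delta_1$, equation (6) gives the first stride.

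*The body with no rotary inertia.* Here $\rho=1$. In polar coordinates $z=re_\chi$,
$$\frac{dr}{d\tau}=r(1-r^2)+O(\delta_1).$$
The initial radius is bounded away from zero. For small $\delta_1$, it follows that after a bounded interval of $\tau$, and forever after,
$$r=1+O(\delta_1),\qquad \frac{d\chi}{d\tau}=2+\cos\chi+O(\delta_1).$$

Let $f(\chi)$ be either $\sin\chi$ or $\cos\chi+2-\sqrt3$. Since $\int_0^{2\pi}d\chi/(2+\cos\chi)=2\pi/\sqrt3$, the function $f/(2+\cos\chi)$ has mean zero. It therefore has a periodic primitive $\Psi$, and
$$\frac{d}{d\tau}\Psi(\chi)=f(\chi)+O(\delta_1).$$
Because $\Psi$ is bounded, the mean of $z$ over any sufficiently long interval of $\tau$ is $(\sqrt3-2,0)+O(\delta_1)$. The mean of $y$ is then $(-b_*,0)+O(\delta_1)$.

Every fixed interval of $t$ becomes arbitrarily long in $\tau$ as $\varepsilon\to0$. Taking $\delta_1$ small and using (6) gives the second stride.

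The body velocity of any limiting motion is a weak limit of the bounded functions $\xi$. It lies in the convex set $hB$, and the preceding averages show that its $y$-coordinate is within $O(\delta_1)$ of $(-b_*,0)$ almost everywhere. Since $Y(-b_*,0)\ne0$, part 2 of Theorem 4.2 rules out force balance there once $\delta_1$ is small. ∎
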